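\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\TT}{\mathsf T}
\newcommand{\kk}{{\boldsymbol k}}
\newcommand{\bl}{{\boldsymbol l}}
\newcommand{\Err}{\mathcal E}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}
\title[Small noise asymptotics for a parabolic SPDE: a short proof]
{A short proof of the small noise asymptotics of adaptive estimators
for a linear parabolic SPDE in two space dimensions}
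\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Adaptive estimation, aliasing, high frequency data, small noise,
stochastic partial differential equations}
\begin{abstract}
Tonaki, Kaino and Uchida constructed two-step estimators for the coefficients
of a linear parabolic stochastic partial differential equation on the unit
square with a small noise. Their main result is the consistency and asymptotic
normality of the estimator of the reaction coefficient. We give a short,
self-contained proof for the same estimators. It rests on three elementary
lemmas and an exact identity for the contrast function, and it treats both
driving noises and all relations between the noise level and the sampling
frequency together. The proof needs weaker balance conditions than the
original one, and allows a coarser spatial grid.
\end{abstract}
\maketitle

\section{Introduction}\label{sec1}
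The subject of this paper is the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\dd X_t(y,z)
=\biggl\{\theta_2\biggl(\frac{\partial^2}{\partial y^2}
+\frac{\partial^2}{\partial z^2}\biggr)
+\theta_1\frac{\partial}{\partial y}+\eta_1\frac{\partial}{\partial z}
+\theta_0\biggr\}X_t(y,z)\,\dd t+\epsilon\,\dd W_t^Q(y,z)
\end{equation}
for $t\in[0,1]$ and $(y,z)\in D=[0,1]^2$, with $X_0=\xi$ and zero boundary values.
The noise level $\epsilon\in(0,1]$ is known and tends to zero, and $W^Q$ is one
of the two $Q$-Wiener processes described in Section \ref{sec2}.
One observes $X$ at the times $t_i=i/N$ and the sites
$(y_{j_1},z_{j_2})=(j_1/M_1,j_2/M_2)$, and wishes to estimate
$\theta=(\theta_0,\theta_1,\eta_1,\theta_2)$. The true value $\theta^*$ is an
interior point of a compact convex set $\Theta\subset\mathbb R^3\times(0,\infty)$.

Estimation for parabolic SPDEs from realized variations is treated in
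Bibinger and Trabs \cite{BT}, Chong \cite{Chong}, Cialenco and Huang \cite{CH},
Hildebrandt and Trabs \cite{HT1} and Bossert \cite{Bossert}, among others.
Kaino and Uchida \cite{KU1,KU2} added a second step in one space dimension:
a Fourier coordinate of the solution is reconstructed from the data and analysed
as an Ornstein--Uhlenbeck process. Tonaki, Kaino and Uchida carried this method to
two dimensions in \cite{TKU0}, and to the small noise model \eqref{spde} in
\cite{TKU}. Theorems 3.2 and 3.5 of \cite{TKU} give a rate for the estimators of
$(\theta_1,\eta_1,\theta_2)$. Theorems 3.3 and 3.6, the main results, give
consistency and asymptotic normality for $\theta_0$. The limit laws are those
known for diffusions with a small noise, see S{\o}rensen and Uchida \cite{SU},
Uchida \cite{Uchida} and Gloter and S{\o}rensen \cite{GS}.
The later papers \cite{TKU2,TKU3} use different first-step estimators, based on
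increments in both time and space, and keep the second-step contrast and a list of
balance conditions. We know of no earlier simplification of the proof in \cite{TKU}.

That proof imports estimates for lattice sums from \cite{TKU0}, expands fourth
moments in four Fourier indices, and bounds a quadrature error cell by cell.
It then compares the second-step contrast and its first two derivatives with their
counterparts for the unobserved coordinate process. These are analysed in an
appendix by martingale limit theorems. The last two stages are carried out
separately for each noise and each asymptotic regime.

Here we prove all four theorems by a single argument with four ingredients.
\begin{enumerate}
\item The mean of the realized variation is obtained by integrating the diagonal
of the heat kernel. Its variance is bounded by a row sum of a covariance matrix.
\item The first-step regression function has an affine logarithm, so the rate of
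the least squares estimator follows from the triangle inequality.
\item At the true parameter, the Riemann sum defining the approximate coordinate
process equals the true coordinate plus a sparse sum of high modes.
\item The second-step contrast depends on the data through three real statistics,
by the exact identity \eqref{identity}. Comparing its minimum with its value at
the true parameter gives the rates. Comparing it with one further value gives all
the limit laws.
\end{enumerate}
No contrast function is differentiated, and neither a uniform law of large numbers
nor a martingale limit theorem is needed. We use no result from the papers above.
The outside facts are Poisson's formula for the Gaussian, Hilbert's inequality,
the variance of a Gaussian quadratic form and the classical central limit theorem.

The model and the estimators are those of \cite{TKU}, and the individual devices
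have precedents. Heat kernel calculations for realized variations appear in
\cite{Chong}, the covariances of the increments of a mode in \cite{BT,TKU2}, and
the spectral treatment of Gaussian quadratic forms in \cite{HT1}.
The aliasing identity in (3) is the product form of formula (3) in
Hildebrandt \cite{Hil}, who used it for simulation, following Davie and Gaines
\cite{DG}; see also the empirical Fourier coefficients in \cite{HT2}.
Comparing two values of a criterion is a standard device in M-estimation, as in the
proof of Theorem 5.23 of van der Vaart \cite{vdV}.

Section \ref{sec2} describes the model and the sampling scheme.
Section \ref{sec3} states the results, including the theorems of \cite{TKU} under
their original hypotheses. All proofs are in Section \ref{sec4}.

\section{Preliminaries}\label{sec2}
Write $u=(y,z)$, $\kk=(k_1,k_2)\in\mathbb N^2$, $\nu=(\theta_1,\eta_1,\theta_2)$ and
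$\omega_\nu(u)=\exp\{-(\theta_1y+\eta_1z)/\theta_2\}$.
Let $-A$ be the operator in braces in \eqref{spde} at $\theta=\theta^*$.
Its eigenfunctions and eigenvalues satisfy $Ae_\kk=\lambda_\kk e_\kk$, where
\begin{equation*}
e_\kk(u)=2\sin(\pi k_1y)\sin(\pi k_2z)\,\omega_{\nu^*}(u)^{1/2},\qquad
\lambda_\kk=-\theta_0^*+\frac{(\theta_1^*)^2+(\eta_1^*)^2}{4\theta_2^*}
+\pi^2\theta_2^*|\kk|^2 .
\end{equation*}
The $e_\kk$ are uniformly bounded and form an orthonormal basis of
$L^2(D,\omega_{\nu^*}\dd u)$. Let $\xi_\kk$ be the coefficients of $\xi$ in this basis.
As in \cite{TKU}, we suppose that $\lambda^*:=\lambda_{1,1}>0$ and impose the
following condition.
\begin{enumerate}
\item[\textbf{[A1]}]
$\xi$ is deterministic, $\xi_{1,1}\neq0$ and $\sum_\kk\lambda_\kk^2\xi_\kk^2<\infty$.
\end{enumerate}

Let $\alpha\in(0,1)$ be known and let $w_\kk$ be independent standard Brownian motions.
The noise is $W_t^Q=\sum_\kk q_\kk^{-\alpha/2}w_\kk(t)e_\kk$ with
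\begin{equation*}
q_\kk=\lambda_\kk\quad(Q=Q_1),\qquad q_\kk=\pi^2|\kk|^2+\mu_0^*\quad(Q=Q_2).
\end{equation*}
Here $\mu_0^*>-2\pi^2$ is the true value of a parameter $\mu_0$, which may be known
or unknown. Put $q^*=q_{1,1}$. The mild solution of \eqref{spde} is
\begin{equation}\label{solution}
X_t(u)=\sum_\kk x_\kk(t)e_\kk(u),\qquad
x_\kk(t)=\ee^{-\lambda_\kk t}\xi_\kk
+\epsilon q_\kk^{-\alpha/2}\int_0^t\ee^{-\lambda_\kk(t-s)}\dd w_\kk(s).
\end{equation}
Both $\lambda_\kk$ and $q_\kk$ are of exact order $|\kk|^2$, so
$\sum_\kk q_\kk^{-\alpha}\lambda_\kk^{-1}<\infty$. Also $\sum_\kk|\xi_\kk|<\infty$
by [A1] and the Cauchy--Schwarz inequality. Thus the series converges in
$L^2(P)$ at every point, and $\sup_{t,u}\EE[X_t(u)^2]<\infty$.

The data are thinned as follows. Given $\overline m_1\le M_1$ and a fixed
$\delta\in(0,1/2)$, let $\widetilde y_1<\dots<\widetilde y_{m_1}$ be the multiples of
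$\lfloor M_1/\overline m_1\rfloor/M_1$ that lie in $[\delta,1-\delta]$.
Define $\widetilde z_1<\dots<\widetilde z_{m_2}$ likewise. The resulting
$m=m_1m_2$ sites form a grid $\mathcal G\subset D_\delta=[\delta,1-\delta]^2$.
Given $n\le N$, let $\Delta_n=\lfloor N/n\rfloor/N$ and $\widetilde t_i=i\Delta_n$,
so that
\begin{equation}\label{horizon}
\tfrac12\vee(1-n/N)\le n\Delta_n\le1 .
\end{equation}
We put $M=M_1M_2$ and $L=M_1\wedge M_2$. Limits are taken along any sequence of
sampling schemes with $N,n\to\infty$ and $\epsilon\to0$.

Two conventions of \cite{TKU} should be made explicit.
First, $m_1,m_2\ge2$. This is implicit in the limit $m\to\infty$ of \cite{TKU},
since on a single line of sites the first-step contrast does not identify $\nu$.
We need no other condition on $m$.
Second, $\nu$ ranges over the projection of $\Theta$, and the second-step contrasts
are minimized over the sets specified in Appendix I of \cite{TKU}. These are a compact
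interval $\Lambda\subset(0,\infty)$ with $\lambda^*$ in its interior and, when $\mu_0$
is unknown, a compact convex set $\Lambda'\subset(0,\infty)^2$ with $(\lambda^*,q^*)$
in its interior. An estimator is any measurable minimizer.

\section{Main results}\label{sec3}
The results are expressed through two deterministic quantities,
\begin{equation*}
\varrho=N^{-1/2}+N^{\alpha-1}+\epsilon^{-2}N^{\alpha-2},\qquad
\Err=\varrho^2\bigl(\epsilon^2n^{1-\alpha}+n^{-1}\bigr)+L^{-4}+n\epsilon^2L^{-2-2\alpha}.
\end{equation*}
The first is the error of the first step. The second bounds the quadratic variation
of the error in the approximate coordinate process. We require $\varrho\to0$, that is,
\begin{enumerate}
\item[\textbf{[A2$'$]}] $\epsilon^2N^{2-\alpha}\to\infty$.
\end{enumerate}
The four theorems carry the same numbers as their counterparts in \cite{TKU}.

\subsection{SPDE driven by $Q_1$-Wiener process}\label{sec3.1}
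Let $Q=Q_1$, and define
\begin{equation*}
Z_N(u)=N^{\alpha-1}\sum_{i=1}^N\{X_{t_i}(u)-X_{t_{i-1}}(u)\}^2,\qquad
g^{(1)}_\nu(u)=\frac{\Gamma(1-\alpha)}{4\pi\alpha\theta_2}\,\omega_\nu(u).
\end{equation*}

\begin{prop}\label{prop1}
Conditions [A1] and [A2$'$] imply
$\sup_{u\in D_\delta}\EE\bigl[\{\epsilon^{-2}Z_N(u)-g^{(1)}_{\nu^*}(u)\}^2\bigr]
=O(\varrho^2)$.
\end{prop}

The first-step estimator $\hat\nu=(\hat\theta_1,\hat\eta_1,\hat\theta_2)$ minimizes
$\sum_{u\in\mathcal G}\{\epsilon^{-2}Z_N(u)-g_\nu^{(1)}(u)\}^2$.

\begin{thm}\label{th1}
Conditions [A1] and [A2$'$] imply $\hat\nu-\nu^*=O_p(\varrho)$.
\end{thm}

For the second step, let
\begin{equation}\label{riemann}
x^{\nu}(t)=\frac2M\sum_{j_1=1}^{M_1}\sum_{j_2=1}^{M_2}
X_t(y_{j_1},z_{j_2})\sin(\pi y_{j_1})\sin(\pi z_{j_2})\,
\omega_\nu(y_{j_1},z_{j_2})^{-1/2}.
\end{equation}
The approximate coordinate process is $x^{\hat\nu}$. For a path $f$, put
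\begin{equation*}
V(\lambda,q\,|\,f)=\sum_{i=1}^n
\frac{\{f(\widetilde t_i)-\ee^{-\lambda\Delta_n}f(\widetilde t_{i-1})\}^2}
{\sigma^2(\lambda,q)}+n\log\frac{\sigma^2(\lambda,q)}{\epsilon^2\Delta_n},
\qquad
\sigma^2(\lambda,q)=\frac{\epsilon^2(1-\ee^{-2\lambda\Delta_n})}{2\lambda q^\alpha}.
\end{equation*}
Let $\hat\lambda$ minimize $V(\lambda,\lambda\,|\,x^{\hat\nu})$ over $\Lambda$, and let
\begin{equation}\label{theta0}
\hat\theta_0=-\hat\lambda+\frac{\hat\theta_1^2+\hat\eta_1^2}{4\hat\theta_2}
+2\pi^2\hat\theta_2 .
\end{equation}
The asymptotic variances involve the constants
\begin{equation}\label{GH}
G=\frac{1-\ee^{-2\lambda^*}}{2\lambda^*}(q^*)^\alpha\xi_{1,1}^2,\qquad
H=\frac{\alpha^2}{2(q^*)^2},
\end{equation}
where $q^*=\lambda^*$ for the present noise.

\begin{thm}\label{th2}
Let [A1] and [A2$'$] hold.
\begin{enumerate}
\item[(a)] If $(n\wedge\epsilon^{-2})\Err\to0$, then $\hat\theta_0\pto\theta_0^*$.
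\item[(b)] If $n\epsilon^{-2}\Err\to0$, then
\begin{equation*}
(G\epsilon^{-2}+Hn)^{1/2}(\hat\theta_0-\theta_0^*)\dto N(0,1).
\end{equation*}
In particular,
\begin{enumerate}
\item[(i)] $\epsilon^{-1}(\hat\theta_0-\theta_0^*)\dto N(0,G^{-1})$
when $n\epsilon^2\to0$;
\item[(ii)] $\sqrt n(\hat\theta_0-\theta_0^*)\dto N(0,(H+cG)^{-1})$
when $(n\epsilon^2)^{-1}\to c\in[0,\infty)$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{rmk}
Cases (i) and (ii) are the regimes [B1] and [B2] of \cite{TKU}.
With the normalization in (b), the sequence $n\epsilon^2$ need not have a limit.
\end{rmk}

\subsection{SPDE driven by $Q_2$-Wiener process}\label{sec3.2}
Now let $Q=Q_2$ and $g_\nu^{(2)}=\theta_2^\alpha g_\nu^{(1)}$.

\begin{prop}\label{prop2}
Conditions [A1] and [A2$'$] imply
$\sup_{u\in D_\delta}\EE\bigl[\{\epsilon^{-2}Z_N(u)-g^{(2)}_{\nu^*}(u)\}^2\bigr]
=O(\varrho^2)$.
\end{prop}

Let $\tilde\nu$ minimize $\sum_{u\in\mathcal G}\{\epsilon^{-2}Z_N(u)-g_\nu^{(2)}(u)\}^2$.

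\begin{thm}\label{th3}
Conditions [A1] and [A2$'$] imply $\tilde\nu-\nu^*=O_p(\varrho)$.
\end{thm}

Let $(\tilde\lambda,\tilde q)$ minimize $V(\lambda,q\,|\,x^{\tilde\nu})$, over
$\Lambda\times\{q^*\}$ if $\mu_0$ is known and over $\Lambda'$ otherwise.
Define $\tilde\theta_0$ from $(\tilde\lambda,\tilde\nu)$ as in \eqref{theta0}, and put
$\tilde\mu_0=\tilde q-2\pi^2$. The constants $G$ and $H$ are given by \eqref{GH} with
$q^*=2\pi^2+\mu_0^*$.

\begin{thm}\label{th4}
Let [A1] and [A2$'$] hold.
\begin{enumerate}
\item[(1)] Let $\mu_0$ be known.
\begin{enumerate}
\item[(a)] If $n\Err\to0$, then $\tilde\theta_0\pto\theta_0^*$.
\item[(b)] If $n\epsilon^{-2}\Err\to0$, then
$\epsilon^{-1}(\tilde\theta_0-\theta_0^*)\dto N(0,G^{-1})$.
\end{enumerate}
\item[(2)] Let $\mu_0$ be unknown.
\begin{enumerate}
\item[(a)] If $(n\vee\epsilon^{-2})\Err\to0$, then
$(\tilde\theta_0,\tilde\mu_0)\pto(\theta_0^*,\mu_0^*)$.
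\item[(b)] If $n\epsilon^{-2}\Err\to0$, then
\begin{equation*}
\begin{pmatrix}\epsilon^{-1}(\tilde\theta_0-\theta_0^*)\\
\sqrt n(\tilde\mu_0-\mu_0^*)\end{pmatrix}
\dto N\bigl(0,\mathrm{diag}\{G^{-1},H^{-1}\}\bigr).
\end{equation*}
\end{enumerate}
\end{enumerate}
\end{thm}

\subsection{The original balance conditions}\label{sec3.3}
Besides [A1], the hypotheses in \cite{TKU} are the following.
\begin{enumerate}
\item[\textbf{[A2]}]
$\epsilon^2N^{(1-\alpha+\beta)\wedge(5/2-2\alpha)}\to\infty$ for some $\beta\in[\alpha,1)$.
\item[\textbf{[A3]}]
$mN^{2\gamma}/R_{N,\epsilon}\to0$ for some $\gamma>0$, where
\begin{equation*}
R_{N,\epsilon}=N^{1\wedge2(1-\alpha)}\wedge
\epsilon^2N^{(1-\alpha+\beta)\wedge(5/2-2\alpha)}\wedge\epsilon^4N^{2(1-\alpha+\beta)}.
\end{equation*}
\item[\textbf{[C$j$]}]
For some $\tau_1\in[0,1)$ and $\tau_2\in[0,\alpha)$,
\begin{equation}\label{Cj}
r_j\,\frac{\epsilon^2n^{1-\alpha}\vee n^{-\beta}}{mN^{2\gamma}}\to0,\qquad
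r_j\Bigl(\frac n{L^2}\Bigr)^{\tau_1}\to0,\qquad
r_j\,\epsilon^2n^{1-\alpha}\Bigl(\frac n{L^2}\Bigr)^{\tau_2}\to0 .
\end{equation}
\end{enumerate}
Here $j=1,\dots,5$ and
$(r_1,\dots,r_5)=(n,\ \epsilon^{-2},\ n\epsilon^{-2},\ n^2\epsilon^2,\ n^{-1}\epsilon^{-4})$.
The next statement contains Theorems 3.2, 3.3, 3.5 and 3.6 of \cite{TKU}.

\begin{cor}\label{cor}
Let [A1], [A2] and [A3] hold. Then $m^{1/2}N^\gamma(\hat\nu-\nu^*)\pto0$ for $Q_1$, and
$m^{1/2}N^\gamma(\tilde\nu-\nu^*)\pto0$ for $Q_2$. Moreover,
\begin{enumerate}
\item[(i)] the conclusion of Theorem \ref{th2}(a) holds under either [C1] or [C2];
\item[(ii)] the conclusion of Theorem \ref{th4}(1)(a) holds under [C1];
\item[(iii)] the conclusion of Theorem \ref{th4}(2)(a) holds under [C4] and [C5];
\item[(iv)] the conclusions of all parts (b) of Theorems \ref{th2} and \ref{th4}
hold under [C3].
\end{enumerate}
\end{cor}

\begin{rmk}
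In \cite{TKU}, Theorem 3.6(1) also assumes [C4], and Theorem 3.6(2)(b) also assumes
[C4] and [C5]. These assumptions can therefore be dropped.
Furthermore, [C3] forces $L\gg n\epsilon^{-1}\vee n^{1/\alpha}$, whereas the spatial part
of the condition $n\epsilon^{-2}\Err\to0$ is only
$L\gg(n\epsilon^{-2})^{1/4}\vee n^{1/(1+\alpha)}$.
\end{rmk}

\section{Proofs}\label{sec4}
The following conventions apply throughout.
\begin{enumerate}
\item[1.] $a\lesssim b$ means $a\le Cb$, with $C$ independent of $\epsilon$,
the sampling scheme and all running variables. We write $a\asymp b$ if
$a\lesssim b\lesssim a$.
\item[2.] $|\cdot|$ and a dot denote the Euclidean norm and inner product.
For a path $f$ sampled at $0,h,\dots,nh$, we put
\begin{equation*}
\Delta f=\bigl(f(ih)-f((i-1)h)\bigr)_{i=1}^n,\qquad
f_-=n^{-1/2}\bigl(f((i-1)h)\bigr)_{i=1}^n .
\end{equation*}
\item[3.] The two noises are treated together. Estimators carry a hat in both cases,
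and $g_\nu$ stands for $g_\nu^{(1)}$ or $g_\nu^{(2)}$.
\end{enumerate}

\subsection{Proofs of Propositions \ref{prop1} and \ref{prop2},
Theorems \ref{th1} and \ref{th3}}\label{sec4.1}
Define
\begin{equation*}
\phi(h,u)=\sum_\kk\frac{1-\ee^{-\lambda_\kk h}}{\lambda_\kk q_\kk^\alpha}\,e_\kk(u)^2 .
\end{equation*}

\begin{lem}\label{lem1}
For $0<h\le1$, we have $\phi(h,u)\lesssim h^\alpha$ on $D$, and
$\phi(h,u)=g_{\nu^*}(u)h^\alpha+O(h)$ uniformly on $D_\delta$.
\end{lem}

\begin{proof}
Let $\chi=1$ for $Q_1$ and $\chi=\theta_2^*$ for $Q_2$. Then neither
$\chi':=\lambda_\kk-\chi q_\kk$ nor $q_\kk-\pi^2|\kk|^2\theta_2^*/\chi$ depends on $\kk$.
Poisson's formula
$\sum_{k\in\mathbb Z}\ee^{-\pi^2k^2t}\cos(2\pi ky)
=(\pi t)^{-1/2}\sum_{j\in\mathbb Z}\ee^{-(j+y)^2/t}$ gives
\begin{equation*}
2\sum_{k\ge1}\ee^{-\pi^2k^2t}\sin^2(\pi ky)
=\frac1{\sqrt{4\pi t}}\sum_{j\in\mathbb Z}\bigl(\ee^{-j^2/t}-\ee^{-(j+y)^2/t}\bigr).
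\end{equation*}
Since $\ee^{-x}\le1/x$ for $x>0$, the last sum is at most $1+O(t)$ for every $y$, and
equals $1+O(t)$ uniformly in $y\in[\delta,1-\delta]$.

Consider $p(t,u)=\sum_\kk\ee^{-q_\kk t}e_\kk(u)^2$. For $t\le1$, multiply the formulas for
$y$ and $z$ at time $\theta_2^*t/\chi$. For $t\ge1$, use
$p(t,u)\le\ee^{-q^*(t-1)}p(1,u)$. We obtain, for all $t>0$,
\begin{equation}\label{heat}
p(t,u)\lesssim\frac1t\quad\text{on }D,\qquad
p(t,u)=\frac{\chi\,\omega_{\nu^*}(u)}{4\pi\theta_2^*\,t}+O\Bigl(\frac1{1+t}\Bigr)
\quad\text{on }D_\delta .
\end{equation}
The identity $q^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty s^{\alpha-1}\ee^{-qs}\dd s$
yields
\begin{equation*}
\partial_h\phi(h,u)=\sum_\kk q_\kk^{-\alpha}\ee^{-\lambda_\kk h}e_\kk(u)^2
=\frac{\ee^{-\chi'h}}{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}p(s+\chi h,u)\,\dd s .
\end{equation*}
Insert \eqref{heat} and use
$\int_0^\infty s^{\alpha-1}(s+t)^{-1}\dd s=\Gamma(\alpha)\Gamma(1-\alpha)t^{\alpha-1}$.
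This gives $\partial_h\phi\lesssim h^{\alpha-1}$ on $D$ and
$\partial_h\phi=\alpha g_{\nu^*}h^{\alpha-1}+O(1)$ on $D_\delta$.
Integration from $0$ to $h$ proves the lemma.
\end{proof}

\begin{lem}\label{lem2}
Let [A1] hold. For any $n\ge1$, $0<h\le1/n$ and $u\in D$,
\begin{equation*}
\EE|\Delta X(u)|^2=\epsilon^2\{n+O(1)\}\phi(h,u)+O(h),\qquad
\VV\bigl[|\Delta X(u)|^2\bigr]\le8\epsilon^2\phi(h,u)\,\EE|\Delta X(u)|^2 .
\end{equation*}
\end{lem}

\begin{proof}
The vector $\Delta X(u)$ is Gaussian with mean $\Delta f$, where
$f(t)=\sum_\kk\xi_\kk e_\kk(u)\ee^{-\lambda_\kk t}$. By the Cauchy--Schwarz inequality,
\begin{equation*}
|\Delta f|^2\le h\int_0^\infty f'(t)^2\dd t
\lesssim h\sum_{\kk,\bl}
\frac{|\lambda_\kk\xi_\kk|\,|\lambda_\bl\xi_\bl|}{\lambda_\kk+\lambda_\bl}
\lesssim h\sum_\kk\lambda_\kk^2\xi_\kk^2\lesssim h .
\end{equation*}
The third step is Hilbert's inequality
$\sum_{i,j\ge1}a_ia_j/(i+j)\le\pi\sum_ia_i^2$ \cite[Theorem 315]{HLP}.
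It applies because at most $s$ indices satisfy $|\kk|^2\le s$, so that the $j$th smallest
eigenvalue is $\gtrsim j$.

Let $\Sigma$ be the covariance matrix of $\Delta X(u)$. Fix $\kk$, and put
$r=\ee^{-\lambda_\kk h}$ and $c_\kk=\epsilon^2/(2\lambda_\kk q_\kk^\alpha)$.
By \eqref{solution}, $\mathrm{Cov}(x_\kk(ih),x_\kk(jh))=c_\kk(r^{|i-j|}-r^{i+j})$.
Hence $\Delta x_\kk$ has covariance matrix $c_\kk(B-vv^\TT)$, where
\begin{equation*}
B_{ii}=2(1-r),\qquad B_{ij}=-(1-r)^2r^{|i-j|-1}\quad(i\ne j),\qquad v_i=(1-r)r^{i-1}.
\end{equation*}
Summing geometric series, we see that $|v|^2\le1-r$ and that the absolute row sums of
$B$ are at most $4(1-r)$. So the eigenvalues of $B-vv^\TT$ are at most $4(1-r)$.
The modes are independent, and
$\sum_\kk c_\kk(1-\ee^{-\lambda_\kk h})e_\kk(u)^2=\epsilon^2\phi/2$ with $\phi=\phi(h,u)$.
The trace and the operator norm of $\Sigma$ therefore satisfy
\begin{equation*}
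|\operatorname{tr}\Sigma-n\epsilon^2\phi|\le\epsilon^2\phi/2,\qquad
\|\Sigma\|\le2\epsilon^2\phi .
\end{equation*}
It remains to note that $\EE|\Delta X(u)|^2=\operatorname{tr}\Sigma+|\Delta f|^2$ and
\begin{equation*}
\VV\bigl[|\Delta X(u)|^2\bigr]
=2\operatorname{tr}(\Sigma^2)+4(\Delta f)^\TT\Sigma\,\Delta f
\le4\|\Sigma\|\,(\operatorname{tr}\Sigma+|\Delta f|^2).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[\bf Proof of Propositions \ref{prop1} and \ref{prop2}]
Apply Lemmas \ref{lem1} and \ref{lem2} with $N$ increments of length $1/N$.
Uniformly on $D_\delta$,
\begin{align*}
\EE[\epsilon^{-2}Z_N(u)]&=g_{\nu^*}(u)+O(N^{\alpha-1}+\epsilon^{-2}N^{\alpha-2}),\\
\VV[\epsilon^{-2}Z_N(u)]&\le8N^{\alpha-1}\phi(1/N,u)\,\EE[\epsilon^{-2}Z_N(u)]
\lesssim N^{-1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{th1} and \ref{th3}]
Let $\|f\|_m^2=m^{-1}\sum_{u\in\mathcal G}f(u)^2$. Since $\hat\nu$ minimizes
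$\|\epsilon^{-2}Z_N-g_\nu\|_m$, the triangle inequality and the propositions give
\begin{equation*}
\|g_{\hat\nu}-g_{\nu^*}\|_m\le2\|\epsilon^{-2}Z_N-g_{\nu^*}\|_m=O_p(\varrho).
\end{equation*}
The points $\widetilde y_j$ are equally spaced, with step at least $(1-2\delta)/(m_1+1)$.
Their empirical variance is thus
\begin{equation*}
s_y^2\ge\frac{(1-2\delta)^2}{(m_1+1)^2}\cdot\frac{m_1^2-1}{12}\ge\frac{(1-2\delta)^2}{36},
\end{equation*}
and the same bound holds for the $\widetilde z_j$. If $(\bar y,\bar z)$ is the centre of
$\mathcal G$, then
\begin{equation*}
\|c_0+c_1y+c_2z\|_m^2=(c_0+c_1\bar y+c_2\bar z)^2+c_1^2s_y^2+c_2^2s_z^2
\gtrsim c_0^2+c_1^2+c_2^2 .
\end{equation*}
Now $\log g_\nu$ is affine in $(y,z)$. Its slopes are $-\theta_1/\theta_2$ and
$-\eta_1/\theta_2$. Up to a known constant, its intercept is $-\log\theta_2$ or
$-(1-\alpha)\log\theta_2$. So $\nu$ is a smooth function on $\mathbb R^3$ of these three
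coefficients. As $\Theta$ is compact, the coefficients are bounded and $g_\nu$ is
bounded away from zero. Consequently,
\begin{equation*}
|\hat\nu-\nu^*|\lesssim\|\log g_{\hat\nu}-\log g_{\nu^*}\|_m
\lesssim\|g_{\hat\nu}-g_{\nu^*}\|_m=O_p(\varrho).\qedhere
\end{equation*}
\end{proof}

\subsection{Proofs of Theorems \ref{th2} and \ref{th4}, Corollary \ref{cor}}\label{sec4.2}
From now on $h=\Delta_n\asymp1/n$, $x=x_{1,1}$, $\hat x=x^{\hat\nu}$ and $d=\hat x-x$.
The definition of $\Err$ shows that
\begin{equation}\label{lower}
\Err\ge\varrho^2(\epsilon^2+n^{-1}).
\end{equation}

\begin{lem}\label{lem3}
Under [A1] and [A2$'$], we have $|\Delta d|^2=O_p(\Err)$ and
$|d_-|^2=O_p((n\wedge\epsilon^{-2})\Err)$.
\end{lem}

\begin{proof}
Write $d=d^{(1)}+d^{(2)}$ with $d^{(1)}=x^{\hat\nu}-x^{\nu^*}$ and $d^{(2)}=x^{\nu^*}-x$.
The weights in \eqref{riemann} are Lipschitz in $\nu$, so
\begin{equation*}
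|\Delta d^{(1)}|^2\lesssim|\hat\nu-\nu^*|^2\,\frac1M\sum_{j_1,j_2}
|\Delta X(y_{j_1},z_{j_2})|^2
=O_p\bigl(\varrho^2(\epsilon^2n^{1-\alpha}+n^{-1})\bigr)
\end{equation*}
by Lemmas \ref{lem1} and \ref{lem2} and Theorems \ref{th1} and \ref{th3}.
In the same way, $\sup_{t,u}\EE[X_t(u)^2]\lesssim1$ gives $|d^{(1)}_-|^2=O_p(\varrho^2)$.
By \eqref{lower}, $\varrho^2\le(n\wedge\epsilon^{-2})\Err$.

For $d^{(2)}$ we use the discrete orthogonality of sines. For $i=1,2$, summation over a
full period gives
\begin{align*}
\frac2{M_i}\sum_{j=1}^{M_i}\sin\frac{\pi kj}{M_i}\sin\frac{\pi j}{M_i}
&=\frac1{2M_i}\sum_{j=1}^{2M_i}
\Bigl\{\cos\frac{\pi(k-1)j}{M_i}-\cos\frac{\pi(k+1)j}{M_i}\Bigr\}\\
&=\mathbf 1\{k\equiv1\}-\mathbf 1\{k\equiv-1\},
\end{align*}
with congruences modulo $2M_i$. Substitute \eqref{solution} in \eqref{riemann} at
$\nu=\nu^*$. The exponential weights cancel, and since $M_1,M_2\ge2$,
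\begin{equation*}
d^{(2)}=\sum_{\kk\in\mathcal K}\pm x_\kk,\qquad
\mathcal K=\{\kk\neq(1,1):k_i\equiv\pm1\ (\mathrm{mod}\ 2M_i),\ i=1,2\}.
\end{equation*}
Each $\kk\in\mathcal K$ has the form $(2M_1l_1\pm1,2M_2l_2\pm1)$ with integers
$l_1,l_2\ge0$, not both zero, and then $|\kk|\ge L|\bl|$. Hence
$\sum_{\mathcal K}|\kk|^{-s}\lesssim L^{-s}$ for each fixed $s>2$. In particular,
\begin{equation*}
\sup_t\VV[d^{(2)}(t)]\lesssim\epsilon^2L^{-2-2\alpha},\qquad
\sum_{\mathcal K}|\xi_\kk|\lesssim\Bigl(\sum_{\mathcal K}\lambda_\kk^{-2}\Bigr)^{1/2}
\lesssim L^{-2}.
\end{equation*}
The sum $\sum_{\mathcal K}|\xi_\kk|$ bounds both the supremum and the total variation of
$\EE[d^{(2)}(t)]=\sum_{\mathcal K}\pm\xi_\kk\ee^{-\lambda_\kk t}$. Therefore
$\EE|\Delta d^{(2)}|^2+\EE|d^{(2)}_-|^2\lesssim L^{-4}+n\epsilon^2L^{-2-2\alpha}\le\Err$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{th2} and \ref{th4}]
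The hypothesis of each assertion implies $(n\wedge\epsilon^{-2})\Err\to0$, which we assume.
Put $\kappa=(n\epsilon^{-2}\Err)^{1/2}$. In all cases, $(\hat\lambda,\hat q)$ minimizes
\begin{equation*}
F(\lambda,q)=V(\lambda,q\,|\,\hat x)-V(\lambda^*,q^*\,|\,\hat x)
\end{equation*}
over a compact convex set $\Xi\subset(0,\infty)^2$ that contains $(\lambda^*,q^*)$ in its
relative interior. This set is $\{(\lambda,\lambda):\lambda\in\Lambda\}$,
$\Lambda\times\{q^*\}$ or $\Lambda'$.
By \eqref{theta0} and Theorems \ref{th1} and \ref{th3},
\begin{equation}\label{transfer}
\hat\theta_0-\theta_0^*=-(\hat\lambda-\lambda^*)+O_p(\varrho).
\end{equation}

\textit{Step 1: an identity for the contrast.}
Let $\sigma_*=\sigma(\lambda^*,q^*)$, and introduce the coordinates
\begin{equation*}
a=\frac{\sqrt n\,(\ee^{-\lambda^*h}-\ee^{-\lambda h})}{\sigma_*},\qquad
\tau=\frac{\sigma_*^2}{\sigma^2(\lambda,q)},\qquad b=\sqrt{n/2}\,(\tau-1).
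\end{equation*}
Uniformly on $\Xi$ we have $\sigma^2(\lambda,q)=\epsilon^2hq^{-\alpha}\{1+O(1/n)\}$.
Thus $\tau\asymp1$ and
\begin{equation}\label{ab}
a=\sqrt{nh}\,(q^*)^{\alpha/2}\,\frac{\lambda-\lambda^*}{\epsilon}\,\{1+O(1/n)\},\qquad
b=\sqrt{n/2}\,\{(q/q^*)^\alpha-1\}+O(n^{-1/2}).
\end{equation}
Define the vector of residuals $\hat\zeta$ and three statistics by
\begin{equation*}
\hat\zeta_i=\frac{\hat x(\widetilde t_i)-\ee^{-\lambda^*h}\hat x(\widetilde t_{i-1})}{\sigma_*},
\qquad K=|\hat x_-|^2,\qquad S=\hat\zeta\cdot\hat x_-,\qquad
T=\frac{|\hat\zeta|^2-n}{\sqrt{2n}} .
\end{equation*}
Then $F=\tau|\hat\zeta+a\hat x_-|^2-|\hat\zeta|^2-n\log\tau$. Expanding the square gives
\begin{equation}\label{identity}
F=\tau\,(Ka^2+2Sa)+\psi(\tau)\,b^2+2Tb,\qquad
\psi(\tau)=\frac{2(\tau-1-\log\tau)}{(\tau-1)^2}.
\end{equation}
With $\psi(1)=1$, the function $\psi$ is continuous and positive on $(0,\infty)$.

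\textit{Step 2: the three statistics.}
Define $\zeta$ as $\hat\zeta$, with $x$ in place of $\hat x$. By \eqref{solution}, the
$\zeta_i$ are independent standard normal variables, and $x(\widetilde t_{i-1})$ is a
function of $\zeta_1,\dots,\zeta_{i-1}$. Put $\bar x=\EE[x_-]$ and
\begin{equation*}
\bar K=|\bar x|^2=\frac{\xi_{1,1}^2}n\sum_{i=1}^n\ee^{-2\lambda^*(i-1)h}\asymp1,\qquad
Y=(Y_1,Y_2)=\Bigl(\frac{\zeta\cdot\bar x}{|\bar x|},\ \frac{|\zeta|^2-n}{\sqrt{2n}}\Bigr).
\end{equation*}
By rotation invariance, $Y_1$ is standard normal and independent of
$|\zeta|^2-Y_1^2$, which is chi-squared with $n-1$ degrees of freedom.
The classical central limit theorem gives
\begin{equation}\label{clt}
Y\dto N(0,I_2),
\end{equation}
where $I_2$ is the identity matrix. The summands of $\zeta\cdot(x_--\bar x)$ are
orthogonal, so
\begin{equation*}
\EE\bigl[\{\zeta\cdot(x_--\bar x)\}^2\bigr]=\EE|x_--\bar x|^2\lesssim\epsilon^2 .
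\end{equation*}
Next, $\sigma_*(\hat\zeta-\zeta)=\Delta d+(1-\ee^{-\lambda^*h})\sqrt n\,d_-$ and
$\sigma_*\asymp\epsilon/\sqrt n$. Lemma \ref{lem3} therefore shows that
\begin{equation*}
|\hat\zeta-\zeta|=O_p(\kappa),\qquad\sqrt n\,|d_-|=O_p(\kappa),\qquad|d_-|=o_p(1).
\end{equation*}
We have $|\zeta|=O_p(\sqrt n)$ and
$S=\zeta\cdot x_-+\zeta\cdot d_-+(\hat\zeta-\zeta)\cdot\hat x_-$.
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{KST}
K=\bar K+o_p(1),\qquad S=\bar K^{1/2}Y_1+O_p(\epsilon+\kappa),\qquad
T=Y_2+O_p(\kappa+\kappa^2/\sqrt n).
\end{equation}

\textit{Step 3: consistency.}
Let $\hat a$ and $\hat b$ be the values of $a$ and $b$ at $(\hat\lambda,\hat q)$, where
$F\le0$. With probability tending to one, the coefficients $\tau K$ and $\psi(\tau)$ in
\eqref{identity} exceed a positive constant. Also $|\hat b|\lesssim\sqrt n$, because
$\tau$ is bounded. Hence \eqref{identity} and \eqref{KST} give
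\begin{equation*}
\hat a^2+\hat b^2\le O_p(1+\kappa)\,(|\hat a|+|\hat b|)+O_p(\kappa^2),
\end{equation*}
and so $|\hat a|+|\hat b|=O_p(1+\kappa)$. By \eqref{horizon} and \eqref{ab}, this means
\begin{equation}\label{rate}
\epsilon^{-1}|\hat\lambda-\lambda^*|+\sqrt n\,|\hat q-q^*|=O_p(1+\kappa).
\end{equation}
Since $\epsilon^2\kappa^2=n\Err$ and $\kappa^2/n=\epsilon^{-2}\Err$, the estimator
$\hat\lambda$ is consistent if $n\Err\to0$, and $\hat q$ is consistent if
$\epsilon^{-2}\Err\to0$. For $Q_1$ we have $\hat q-q^*=\hat\lambda-\lambda^*$, so
$(n\wedge\epsilon^{-2})\Err\to0$ is enough. Together with \eqref{transfer}, this proves
all parts (a).

\textit{Step 4: asymptotic normality.}
Suppose that $\kappa\to0$. By \eqref{lower},
\begin{equation}\label{negligible}
n/N\le\varrho^2(n+\epsilon^{-2})\le\kappa^2\to0 .
\end{equation}
Thus $nh\to1$ by \eqref{horizon}, and consequently $(q^*)^\alpha\bar K\to G$.
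Regard $F$ as a function of
\begin{equation*}
v=\bigl(\sqrt G\,\epsilon^{-1}(\lambda-\lambda^*),\ \sqrt{Hn}\,(q-q^*)\bigr).
\end{equation*}
Along any sequence of random points of $\Xi$ with $v=O_p(1)$, \eqref{ab} shows that
$(\bar K^{1/2}a,b)=v+o_p(1)$ and $\tau\pto1$. Along such a sequence,
\eqref{identity} and \eqref{KST} give
\begin{equation}\label{quadratic}
F=|v|^2+2v\cdot Y+o_p(1).
\end{equation}

Let $\Pi$ be the orthogonal projection of $\mathbb R^2$ onto the linear span of the
admissible values of $v$. It is deterministic, but may depend on $n$ and $\epsilon$.
The true value lies in the relative interior of $\Xi$, and
$\epsilon^{-1}\wedge\sqrt n\to\infty$. Hence $-\Pi Y=O_p(1)$ is admissible with probability
tending to one. The minimizer $\hat v$ is $O_p(1)$ by \eqref{rate}, and
$\hat v\cdot Y=\hat v\cdot\Pi Y$. Applying \eqref{quadratic} at these two points, we find
that with probability tending to one,
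\begin{equation*}
0\ge F(\hat v)-F(-\Pi Y)=|\hat v+\Pi Y|^2+o_p(1).
\end{equation*}
Therefore $\hat v=-\Pi Y+o_p(1)$.

If $\Xi=\Lambda'$, then $\Pi=I_2$ and $\hat v\dto N(0,I_2)$ by \eqref{clt}.
In the other two cases $\hat v=(\hat\lambda-\lambda^*)\ell$, where
\begin{equation*}
\ell=(\sqrt G\,\epsilon^{-1},\sqrt{Hn})\quad\text{for }Q_1,\qquad
\ell=(\sqrt G\,\epsilon^{-1},0)\quad\text{for }Q_2\text{ with }\mu_0\text{ known}.
\end{equation*}
Then
\begin{equation*}
|\ell|\,(\hat\lambda-\lambda^*)=-Y\cdot\ell/|\ell|+o_p(1)\dto N(0,1).
\end{equation*}
The convergence follows from \eqref{clt}, since every subsequence of the deterministic
unit vectors $\ell/|\ell|$ has a convergent subsequence.
By \eqref{negligible}, the remainder in \eqref{transfer} is
$o_p((n+\epsilon^{-2})^{-1/2})$. The change of sign in \eqref{transfer} does not alter
these centred normal laws, whose coordinates are independent. This proves all parts (b).
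\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Since $\beta<1$, condition [A2] implies [A2$'$], and $\varrho\le3R_{N,\epsilon}^{-1/2}$.
So [A3] gives $mN^{2\gamma}\varrho^2\to0$, and the first assertion follows from
Theorems \ref{th1} and \ref{th3}.

We claim that [C$j$] implies $r_j\Err\to0$ along any subsequence on which $r_j\ge1$.
On such a subsequence, the second limit in \eqref{Cj} forces $n<L^2$ eventually. Then
\begin{gather*}
\varrho^2(\epsilon^2n^{1-\alpha}+n^{-1})
\lesssim\frac{\epsilon^2n^{1-\alpha}\vee n^{-\beta}}{mN^{2\gamma}},\qquad
L^{-4}\le\Bigl(\frac n{L^2}\Bigr)^{\tau_1},\\
n\epsilon^2L^{-2-2\alpha}\le\epsilon^2n^{1-\alpha}\Bigl(\frac n{L^2}\Bigr)^{\alpha}
\le\epsilon^2n^{1-\alpha}\Bigl(\frac n{L^2}\Bigr)^{\tau_2},
\end{gather*}
which proves the claim. As $r_1,r_2,r_3\ge1$, assertions (i), (ii) and (iv) follow.
For (iii), note that $r_4\ge n\vee\epsilon^{-2}$ when $n\epsilon^2\ge1$, and
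$r_5\ge n\vee\epsilon^{-2}$ when $n\epsilon^2<1$. Hence [C4] and [C5] together give
$(n\vee\epsilon^{-2})\Err\to0$.
\end{proof}

\end{document}
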